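# Universality and EXPTIME-Completeness of Mixed-Strategy Linear-Quadratic Differential Games with State-Dependent Energy Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Xi and He recently studied zero-sum linear-quadratic differential games (ZSLQDGs) in which the players randomize at sampling instants under state-dependent second-moment bounds. They left the analytic solution of these games open. We prove that there is no general solution that can be evaluated in polynomial time. Specifically, we exhibit one game, with 15 states and scalar inputs, that simulates every finite zero-sum game to any accuracy when only the commitment pattern and the initial state vary. Its near-optimal first moves can be forced to approximate any two probability laws on an interval. Approximating its value within additive error 1 is EXPTIME-complete, so the lower bound needs no unproved hypothesis. In contrast, its pure-strategy values are computable in polynomial space. This fixed game is not stabilizable, and the simulation uses unequal, exponentially long delays. A second construction gives the same conclusions for controllable systems with equispaced delays, using growing dimension and exponentially large matrix entries.

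## I. Introduction

Linear dynamics and quadratic costs give the standard solvable class of differential games, since dynamic programming reduces to a Riccati equation [2]. It is natural to expect part of this structure to survive when the players randomize.

Xu, Xi and He [1] give this expectation a precise setting. Each player draws a control at every sampling instant and holds it for a *commitment delay*. The second moment of the draw is bounded by a multiple of the squared state norm. Under a capacity condition, they solve a moment-matched surrogate game by a generalized Riccati equation. In their solution the minimizer does not randomize, and the maximizer may add noise in one direction. When the condition fails, they turn to a grid-based solver. The analytic solution of the original game is stated as an open problem.

### A. Motivations

Two questions remain. The first is whether the grid-based solver is necessary, or whether a better Riccati equation or a convex program of moderate size could replace it. The second is whether a mean and a covariance suffice to describe near-optimal randomization at a given commitment pattern.

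### B. Challenges

The model leaves little room to encode computation. The dynamics are linear and time-invariant, the weights are positive definite, and both players observe the state. The only nonlinearity in the constraints is the Euclidean norm of the whole state, which mixes all coordinates. Moreover, a second-moment bound allows arbitrarily large moves with small probability.

Our approach is to reward both players for using their entire budgets, in such a way that the two rewards cancel. Their controls then feed the state norm back into the dynamics. We show that this single operation suffices for general computation, and that the sampling instants can serve as its program.

### C. Contributions

- **A universal game.** One explicit ZSLQDG simulates every finite zero-sum game. The commitment pattern can be computed in polynomial time even for an exponentially large payoff matrix given by a circuit (Theorem 2). A variant uses equispaced delays (Theorem 3).
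- **Arbitrary randomization.** Any two laws on $[0,1]$ can be prescribed, up to any tolerance, for the normalized first moves of all near-optimal strategies (Theorem 4).
- **Exact complexity.** Approximating the value is EXPTIME-complete. Neither the value nor the mean of a near-optimal first move can be approximated in polynomial time (Theorems 1 and 5).

| | Matrices | State dimension | Delays | $(A,B_1)$ |
|---|---|---|---|---|
| Theorem 2 | fixed | 15 | unequal, exponentially long | not stabilizable |
| Theorem 3 | rational, exponentially large | polynomial | all equal to 1 | controllable |

The values in our reductions are exponentially large, so additive error 1 means polynomially many significant digits. The results do not concern the small-delay limit of a fixed game, and they do not exclude closed forms for subclasses.

### D. Related Works

Mixed values under vanishing delays are studied in [3], [4], and surrogate games in [1], [5]. Min-max quadratic control with state-independent stage bounds is treated in [6].

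Hardness results in control are surveyed in [7]. Later ones cover reachability with nonconvex control sets [8], output feedback [9], and quadratic regulation in succinctly specified, exponentially large dimension [10]. We know of no earlier universality theorem or unconditional lower bound for a fixed linear-quadratic game.

The complexity of matrix games given by circuits is studied in [11], [12]. We need their hardness with an exponentially small gap. We derive it from the theorem of Feige and Kilian [13], using the sequence form [14] and a consistency penalty as in [15], and claim no novelty for this step.

Several other tools are borrowed. Stacks are stored in real registers as in [16]. Folding a network into one neuron with delays appears in [17]. Products of positive definite matrices and of projections are studied in [18], [19], and matrix games with prescribed solutions in [20]. Lemma 5 is an effective case of Kronecker's theorem.

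**Organization.** Section II formulates the problem. Section III treats existence and universality, and Section IV derives the consequences. Section V concludes. The longer proofs are in the appendices.

**Notation.** We identify $\mathbb C$ with $\mathbb R^2$, write $|\cdot|$ for the Euclidean norm, and put $\|Y\|_2=(\mathbb E|Y|^2)^{1/2}$. Also $y^+=\max(y,0)$ and $\operatorname{sat}(y)=\min(y^+,1)$. The letter $\pi$ denotes a partition, except in $2\pi$. Rational inputs are written in binary, and partitions are listed in full. EXPTIME is deterministic time $2^{\operatorname{poly}(m)}$ on inputs of length $m$.

## II. Problem Formulation

### A. Dynamics and Cost

As in [1], a ZSLQDG is given by

$$\dot x=Ax+B_1u+B_2v,\qquad x(0)=x_0,$$

$$J=\mathbb E\Big\{\int_0^T\big(x^\top Qx+u^\top R_1u-v^\top R_2v\big)dt+x(T)^\top Q_Tx(T)\Big\},$$

with $Q,Q_T,R_1,R_2\succ0$. Player 1 chooses $u$ and minimizes. Player 2 chooses $v$ and maximizes. In [1] the pair $(A,B_1)$ is also assumed stabilizable. We indicate when this holds.

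### B. Admissible Mixed Strategy

Fix a commitment pattern $\pi=\{0=t_0<\dots<t_N=T\}$ and capacities $\gamma_1,\gamma_2>0$.

**Definition 1 (Admissible mixed strategy [1]).** A strategy $\alpha$ of Player 1 is a sequence of probability kernels $\mu_k(\cdot\mid x)$ such that

$$\int|u|^2\mu_k(du\mid x)\le\gamma_1^2|x|^2 .$$

The control $u_k\sim\mu_k(\cdot\mid x(t_k))$ is held on $[t_k,t_{k+1})$. A strategy $\beta$ of Player 2 is defined likewise with $\gamma_2$. The two draws are independent given the past.

The game has value $V$ if $V=\inf_\alpha\sup_\beta J=\sup_\beta\inf_\alpha J$. A strategy is *$\delta$-optimal* if it guarantees $V$ up to $\delta$. Restricting both players to Dirac kernels gives the upper and lower *pure values*.

### C. Problems of Interest

We ask which games a ZSLQDG can represent, and how hard it is to solve.

A *circuit game* is a matrix $G(i,j)\in[0,1)$, $0\le i,j<2^n$, whose finitely many binary digits are computed from $(i,j)$ by a Boolean circuit. The row player minimizes. Every finite zero-sum game takes this form after affine rescaling, rounding, and repetition of rows and columns.

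Divide $[0,1]$ into $2^n$ equal cells with midpoints $a_i=(i+\frac12)2^{-n}$. Let $\iota(y)$ be the index of the cell containing $\operatorname{sat}(y)$, with ties resolved to the right. For scalar inputs and $x_0\ne0$, let $[\alpha]$ and $[\beta]$ be the laws of $\iota(u_0/|x_0|)$ and $\iota(v_0/|x_0|)$.

**Definition 2 (Simulation).** A ZSLQDG *$\epsilon$-simulates* $G$, with offset $J_0$ and scale $\Lambda\ge1/\epsilon$, if for all mixed strategies $\mu,\nu$ of $G$ there are admissible $\alpha_\mu,\beta_\nu$ with $[\alpha_\mu]=\mu$ and $[\beta_\nu]=\nu$ such that

$$\frac{J(\alpha_\mu,\beta)-J_0}{\Lambda}\le G(\mu,[\beta])+\epsilon,\qquad
\frac{J(\alpha,\beta_\nu)-J_0}{\Lambda}\ge G([\alpha],\nu)-\epsilon$$

for all admissible $\alpha,\beta$.

Taking $\mu,\nu$ optimal gives

$$|V-J_0-\Lambda\operatorname{val}G|\le\epsilon\Lambda. \tag{1}$$

If $\alpha$ is 1-optimal, the second inequality of the definition and (1) show that $[\alpha]$ is $3\epsilon$-optimal in $G$. The same holds for Player 2.

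## III. Game Value Existence and Universality

### A. Existence and Computation of the Game Value

The *sampled data* of a game are the matrices of its one-interval transition maps and one-interval costs, together with $Q_T,\gamma_1,\gamma_2,x_0$.

**Theorem 1 (Existence and upper bounds).** Every ZSLQDG has a value. Suppose that $N$ and all dimensions are at most $m$, and that the sampled data are bounded by $2^m$ and computable to $p$ bits in time $\operatorname{poly}(m,p)$. Then $V$ can be computed within $2^{-m}$ in time $2^{\operatorname{poly}(m)}$. The pure values can be computed within $2^{-m}$ in space $\operatorname{poly}(m)$.

*Proof.* We approximate each stage by a bilinear game on polytopes. See Appendix A. ∎

Existence is also asserted in [1, Theorem 1], through weak compactness. Since second moments are not weakly continuous on the admissible laws, we use truncation instead.

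### B. Programs and Forced Saturation

A *program* acts on $z=(z_0,\dots,z_4)\in\mathbb R^5$ by a list of instructions of three kinds:

- (a) $z_i\leftarrow cz_i$, with $c\in\{0,\frac12,2\}$;
- (b) $z_i\leftarrow z_i\pm z_j$, with $j\ne i$;
- (c) $z_i\leftarrow\max(z_i,0)$ or $z_i\leftarrow\min(z_i,0)$.

Every instruction is positively homogeneous and 2-Lipschitz.

**Lemma 1 (Payoff program).** From a circuit game $G$ one can compute, in polynomial time, a program that maps $(1,y,y',0,0)$ to $(0,F(y,y'),0,0,0)$. Here $F:\mathbb R^2\to[0,1]$ satisfies

$$F(a_i,y')\le G(i,\iota(y')),\qquad F(y,a_j)\ge G(\iota(y),j). \tag{2}$$

*Proof.* The program decodes both inputs, evaluates the circuit, and penalizes an input that is far from every midpoint. See Appendix B. ∎

We next make the players execute a computation. Consider a game with scalar inputs and $\gamma_1=\gamma_2=1$, in which $x(t_k)$ never vanishes. Put $\hat u_k=u_k/|x(t_k)|$ and $\hat v_k=v_k/|x(t_k)|$. Given the past $\mathcal F_k$, each has second moment at most 1.

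On the same probability space, define a *model process* and its *score* by

$$\chi_{k+1}=Z\chi_k+\rho(\chi_k)(\hat u_kp_k+\hat v_kq_k), \tag{3}$$

$$\ell=\frac1{2N}\sum_{k=1}^{N-2}\rho(\chi_k)(\hat v_k-\sigma_k\hat u_k)+\lambda\rho(\chi_{N-1})\hat v_{N-1}. \tag{4}$$

Here $Z$ is linear, $\rho$ is a seminorm, $\chi_0,p_k,q_k$ are fixed vectors, and $\sigma_k=\pm1$ are fixed signs. Player 1 *complies* if $\hat u_k=\sigma_k$ for all $k\ge1$. Player 2 complies if $\hat v_k=1$ for all $k\ge1$. Let $\operatorname{out}(y,y')$ be the value of $\rho(\chi_{N-1})$ when $(\hat u_0,\hat v_0)=(y,y')$ and both comply.

Choose $L\ge2$ that bounds $\|Z\|$, $|\chi_0|$, $|p_k|$, $|q_k|$ and the Lipschitz constant of $\rho$. Put $K=(3L)^{4N}$.

**Lemma 2 (Forced saturation).** Suppose that, for some $\kappa,\epsilon\in(0,1]$,

$$|\kappa^{-1}\operatorname{out}(y,y')-F(y,y')|\le\epsilon(1+y^2+y'^2)\quad\text{for all }y,y'. \tag{5}$$

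Set $\lambda=\kappa\epsilon/(NK)^2$.

(i) Let $\chi'_{k+1}=Z\chi'_k+r_k(\hat u_kp'_k+\hat v_kq'_k)$, where the fixed vectors $\chi'_0,p'_k,q'_k$ are within $\eta\le1$ of $\chi_0,p_k,q_k$. Suppose $r_k$ is $\mathcal F_k$-measurable and $|r_k-\rho(\chi'_k)|\le\eta(1+|\chi'_k|)$. Then, for $k\le N$,

$$\|\chi'_k\|_2\le K,\qquad\|\chi'_k-\chi_k\|_2\le K\eta .$$

(ii) If $\Lambda\ge1/\epsilon$ and

$$\Big|J-J_0-\frac{\Lambda}{\lambda\kappa}\mathbb E\ell\Big|\le2\epsilon\Lambda \tag{6}$$

for all admissible pairs, then the game $6\epsilon$-simulates $G$.

*Proof.* A deviation that loses $D/(2N)$ in the sum in (4) changes the expected output by at most $K\sqrt D$. Our choice of $\lambda$ makes the net gain negligible. See Appendix C. ∎

### C. Design of the Universal Game

The game $\mathbf G^\star$ has state $x=(\zeta,s)\in\mathbb C^6\times\mathbb R^3=\mathbb R^{15}$, scalar inputs, and $\gamma_1=\gamma_2=1$. It consists of six harmonic oscillators, with frequencies $\omega_j=2^{(j-1)/6}$, and an uncontrolled triple integrator:

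$$(\mathbf G^\star):\left\{
\begin{aligned}
&\dot\zeta_j=\mathrm i\omega_j\big(\zeta_j-\tfrac{v+u}2\big),\quad j=1,2,3,4,\\
&\dot\zeta_j=\mathrm i\omega_j\big(\zeta_j-\tfrac{v-u}2\big),\quad j=5,6,\\
&\dot s_1=s_2,\quad\dot s_2=s_3,\quad\dot s_3=0,\\
&J=\mathbb E\Big\{\int_0^T(|x|^2+u^2-v^2)dt+|x(T)|^2+s_1(T)\operatorname{Re}\big(\zeta_4(T)+\zeta_6(T)\big)\Big\}.
\end{aligned}\right.$$

The last term is at most $|x(T)|^2/\sqrt2$ in absolute value, so $Q_T\succ0$.

**Theorem 2 (A universal ZSLQDG).** Given a circuit game $G$ and $\epsilon=2^{-p}$, one can compute rational $\pi,x_0,J_0,\Lambda$ for which $\mathbf G^\star$ $\epsilon$-simulates $G$. The running time is polynomial in $p$ and the size of the circuit.

*Proof.* The sampling instants select the oscillator phases. Under compliance, each interval then applies a chosen map $\xi\mapsto\xi+|\xi|b$. Repeating such maps produces orthogonal projections, and from these we obtain all program instructions. Oscillators 4 and 6 record the score, and the integrator makes the score dominate the other strategy-dependent costs. See Appendix D. ∎

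### D. Equispaced Commitment Delays

**Theorem 3 (Equispaced universality).** Given $G$ and $\epsilon=2^{-p}$, one can compute in polynomial time a ZSLQDG with rational data that $\epsilon$-simulates $G$, together with rational $J_0,\Lambda$. It has scalar inputs, $t_k=k$, $Q=I$, and $R_1=R_2=\gamma_1=\gamma_2=1$. The matrix $A$ is nilpotent and $(A,B_1)$ is controllable.

*Proof.* A sampled chain of integrators acts as a shift register in suitable coordinates. We make the state norm approximate the absolute value of one linear filter of past moves, and encode the program in that filter. See Appendix E. ∎

These games satisfy all of [1, Assumption 1].

## IV. Near-Optimal Mixed Strategies

Throughout this section, an *instance* is either $\mathbf G^\star$ with rational $(\pi,x_0)$, or a rational game with the properties listed in Theorem 3. Each theorem holds for each of the two classes separately.

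### A. Shape of the Randomization

**Theorem 4 (Arbitrary first moves).** Let $\mu^*,\nu^*$ be probability laws on $[0,1]$ and let $\delta>0$. There is an instance in which every 1-optimal strategy of Player 1 gives $u_0/|x_0|$ a law within Prokhorov distance $\delta$ of $\mu^*$. In the same instance, the corresponding statement holds for Player 2 and $\nu^*$.

*Proof.* Take $n$ large. Choose strictly positive dyadic probability vectors $p,q$ on the midpoints that approximate $\mu^*,\nu^*$ and give small mass to the two outer cells. Put

$$H=(I-\mathbf 1p^\top)(I-q\mathbf 1^\top),\qquad G(i,j)=\tfrac12+\tfrac18H_{ij}.$$

Since $p^\top H=0$ and $Hq=0$, the pair $(p,q)$ is optimal.

If $\mu$ is optimal, then $\mu^\top H\le0$ and $\mu^\top Hq=0$, so $\mu^\top H=0$. Hence $\mu-p$ is a multiple of $\mathbf 1$, and $\mu=p$. Similarly, $q$ is the only optimal column strategy.

By compactness, $3\epsilon$-optimal strategies tend to $p,q$ as $\epsilon\to0$. Now apply Theorem 2 or 3 and the observation after (1). ∎

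Taking uniform laws shows that the minimizer may have to randomize. It also shows that neither Gaussian laws nor laws with a fixed number of atoms suffice in general.

### B. Computational Complexity

**Lemma 3 (Circuit games with a gap).** For every language in EXPTIME, a polynomial-time algorithm maps each word to a circuit game $G$ and positive dyadic numbers $\vartheta\le\frac34$ and $g\le\frac18$. If the word is in the language, then $\operatorname{val}G\ge\vartheta+g$. Otherwise $\operatorname{val}G\le\vartheta-g$.

*Proof.* This follows from [13]. See Appendix F. ∎

**Theorem 5 (Complexity).**

(i) Given an instance and a rational $\Theta$, with the promise $|V-\Theta|\ge2$, deciding whether $V>\Theta$ is EXPTIME-complete.

(ii) There is $c>0$ such that no deterministic algorithm running in time $O(2^{m^c})$, on instances of length $m$, approximates $V$ within 1.

(iii) The same lower bound holds for finding a number within $1/10$ of $\mathbb Eu_0/|x_0|$ for some 1-optimal strategy of Player 1.

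*Proof.* (i) Both classes satisfy the hypotheses of Theorem 1 with a parameter polynomial in the input length. For $\mathbf G^\star$, the sampled matrices are fixed polynomials in the delay $\delta$ and in $\cos\omega_j\delta$, $\sin\omega_j\delta$. For nilpotent $A$, the exponential series is finite.

For hardness, simulate the game of Lemma 3 with $\epsilon\le g/4$, and put $\Theta=J_0+\Lambda\vartheta$. By (1), $V-\Theta$ has the sign of $\operatorname{val}G-\vartheta$, and $|V-\Theta|\ge\Lambda(g-\epsilon)\ge3$.

(ii) By the time hierarchy theorem, some language in EXPTIME cannot be decided in time $O(2^m)$. The reduction increases lengths only polynomially, which gives $c$.

(iii) Add two leading bits to each index of $G$, and ignore them for the columns. Rows in the first quarter pay $\vartheta$, rows in the middle half pay $7/8$, and rows in the last quarter play $G$.

Play an optimal column strategy of $G$. Every row then pays at least the value of the enlarged game. For a word in the language, rows outside the first quarter pay at least $g$ more than that value. For any other word, this holds for rows outside the last quarter.

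Simulate the enlarged game with $3\epsilon\le g/100$. For a 1-optimal $\alpha$, the law $[\alpha]$ gives mass at least $0.99$ to the indicated quarter. Since $\mathbb E\hat u_0^2\le1$, the Cauchy–Schwarz inequality gives $\mathbb E\hat u_0\le0.35$ in the first case and $\mathbb E\hat u_0\ge0.64$ in the second. Accuracy $1/10$ distinguishes the cases, and the argument for (ii) applies. ∎

**Remark 1 (Role of randomization).** By Theorem 1, the pure values of the same instances are computable in polynomial space. Thus the mixed value is strictly harder than the pure values unless PSPACE = EXPTIME.

## V. Conclusions

With state-dependent energy bounds, one linear-quadratic game simulates every finite zero-sum game. Consequently, no formula that can be evaluated in polynomial time gives the mixed value, or the mean of an optimal first move, for the general model of [1]. Efficient solutions require further assumptions. We have not determined the complexity for a fixed game with small equispaced delays, or the least dimension that allows universality.

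## Appendix A: Proof of Theorem 1

*Step 1: Recursion.* Call $W$ *$L$-regular* if it is positively homogeneous of degree two and

$$|W(z)-W(z')|\le L(|z|+|z'|)|z-z'|.$$

Put $V_N(x)=x^\top Q_Tx$. Let $W_k(x,u,v)$ be the cost of interval $k$ plus $V_{k+1}$ at its end, starting from $x$ with controls $\gamma_1u,\gamma_2v$. Define

$$V_k(x)=\inf_\mu\sup_\nu\iint W_k(x,|x|u,|x|v)\,\mu(du)\nu(dv), \tag{7}$$

over laws with second moment at most 1. If $W_k$ is $L$-regular, each integral is $3L$-regular in $x$, because $\mathbb E(1+|u|^2+|v|^2)\le3$. Hence so is $V_k$. By induction all these functions are regular, with $L\le2^{\operatorname{poly}(m)}$ under the quantitative hypotheses.

*Step 2: Truncation.* Fix $|x|=1$ and an integer $M\ge1$. Put $t(u)=\max(1,|u|/M)$. Given $\mu$, let $\mu'$ be the image of the measure $t^2\mu$ under $u\mapsto u/t(u)$. It is supported in $|u|\le M$, has the same second moment as $\mu$, and has mass in $[1,1+M^{-2}]$. By homogeneity,

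$$\int W_k(x,u,v)\,d\mu'=\int W_k(tx,u,tv)\,d\mu .$$

Regularity gives

$$|W_k(tx,u,tv)-W_k(x,u,v)|\le4L|u|^2(1+|v|^2)/M.$$

So replacing $\mu$ by $\mu'$ changes the integral by at most $8L/M$, for every $\nu$. Normalizing $\mu'$ changes it by at most $3L/M^2$. Rounding coordinates toward zero to multiples of $1/M$ changes it by $O(L\sqrt{\dim u}/M)$. Neither operation increases the second moment.

The same argument applies to $\nu$. Both orders of optimization in (7) are therefore approximated by a bilinear game on two polytopes. By the minimax theorem, and letting $M\to\infty$, they agree.

*Step 3: Strategies.* At state $x\ne0$, use a near-optimal law for the nearest point to $x/|x|$ in a finite net of the unit sphere. This is a measurable Markov strategy. It guarantees $V_0(x_0)$ up to $\delta\sum_k\mathbb E|x(t_k)|^2$, where $\delta$ can be made arbitrarily small. The sum is bounded uniformly over admissible pairs. Since this works for both players, $V=V_0(x_0)$.

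*Step 4: Algorithms.* An error $\delta|x|^2$ in $V_{k+1}$ causes an error at most $2^{\operatorname{poly}(m)}\delta|x|^2$ in $V_k$. Thus it suffices to take the mesh of the net, $1/M$, and the arithmetic precision equal to $2^{-\operatorname{poly}(m)}$. Tabulating the $V_k$ requires $2^{\operatorname{poly}(m)}$ linear programs, each of size $2^{\operatorname{poly}(m)}$.

For the pure values, replace (7) by min-max or max-min over unit balls. The regularity bounds are unchanged. Discretize and evaluate the recursion depth first. Each of its $N$ levels stores polynomially many bits. ∎

## Appendix B: Proof of Lemma 1

We keep $z_0=1$ between operations. Adding $\pm2^mz_j$ to another register takes $O(|m|+1)$ instructions. A register can be saturated in place, since $\operatorname{sat}(y)=1+\min(y^+-1,0)$. Hence we can write

$$H_m(y)=\operatorname{sat}\big(2^m(y-\tfrac12)\big)$$

into another register. Using $z_3$ as workspace, we can also apply the tent map $\mathsf T(y)=2y-4(y-\frac12)^+$ in place.

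Store a stack $b_1\cdots b_l$ as the binary number $0.b_1\cdots b_l1$. Pushing a bit $b$ is $z\leftarrow(z+b)/2$. For $m>l\ge1$, popping is $b\leftarrow H_m(z)$ followed by $z\leftarrow2z-b$.

*Step 1: Decoding.* Set $z_4=\frac12$, the empty stack, and saturate $z_1$. Repeat $n$ times: push $H_{n+2}(z_1)$ onto $z_4$ and apply $\mathsf T$ to $z_1$. Then replace $z_1$ by $\operatorname{sat}(2-2\mathsf T(z_1))$. Since $\mathsf T^n$ maps each cell affinely onto $[0,1]$, this register now holds

$$h(y)=\min\{1,\,2^{n+2}|\operatorname{sat}(y)-a_{\iota(y)}|\}.$$

Suppose $h(y)<1$. Then $y\in(0,1)$ and $\mathsf T^n(y)\in(\frac14,\frac34)$. For $k<n$, the map $\mathsf T^{n-k}$ is $2^{n-k}$-Lipschitz and sends $\frac12$ to 0 or 1. Thus $|\mathsf T^k(y)-\frac12|>2^{-n-2}$, and every pushed number is an exact bit. These bits form the Gray code of $\iota(y)$: their successive partial sums modulo 2 are its binary digits.

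Do the same with $z_2$, using the same stack. Then set $z_1=h(y)-h(y')$, which frees $z_2$ and $z_3$.

*Step 2: Circuit evaluation.* To copy a stack bit to the top, copy $z_4$ into $z_2$, pop $z_2$ into $z_3$ the required number of times, and push $z_3$ onto $z_4$. To take the NAND of the top two bits, pop them into $z_2,z_3$, add $z_3$ to $z_2$, and push $\operatorname{sat}(2-z_2)$.

In polynomially many instructions, these operations convert the Gray codes and evaluate the circuit. Copy its output digits to the top of the stack, with the least significant on top. Set $z_2=0$, and pop each digit and push it onto $z_2$. Finally saturate $z_2$. The result $g(y,y')$ always lies in $[0,1]$. It equals $G(\iota(y),\iota(y'))$ whenever $h(y),h(y')<1$.

*Step 3: Penalty.* Put $F=\operatorname{sat}(g+h(y)-h(y'))$ in $z_1$, and clear the other registers. Let $y'=a_j$, so that $h(y')=0$. If $h(y)<1$, then $F\ge g=G(\iota(y),j)$. If $h(y)=1$, then $F=1$. The other inequality in (2) is symmetric. ∎

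## Appendix C: Proof of Lemma 2

Put $H=9L^2$, so that $K=H^{2N}$.

*Part (i).* For $\mathcal F_k$-measurable $r$, both $\|r\hat u_k\|_2$ and $\|r\hat v_k\|_2$ are at most $\|r\|_2$. Also $|r_k|\le2L(1+|\chi'_k|)$ and $|p'_k|,|q'_k|\le2L$. Induction gives $1+\|\chi'_k\|_2\le H^{k+1}$, and the same bound holds for $\chi_k$.

For $d_k=\|\chi'_k-\chi_k\|_2$ we have

$$d_{k+1}\le Ld_k+4L(Ld_k+\eta H^{k+1})+2L\eta H^{k+1}.$$

Since $5L^2+6L\le H$, induction gives $d_k\le\eta H^{k+1}\le K\eta$.

*Part (ii).* Suppose Player 1 complies. Put $\rho_k=\rho(\chi_k)$ and $e_k=1-\hat v_k$. The energy bound gives

$$\mathbb E[e_k^2\mid\mathcal F_k]\le2\,\mathbb E[e_k\mid\mathcal F_k].$$

Hence $D_k=\mathbb E[\rho_ke_k]$ is nonnegative. For $1\le k\le N-2$, the Cauchy–Schwarz inequality yields

$$\mathbb E[\rho_k|e_k|]\le(2D_k\,\mathbb E\rho_k)^{1/2}\le H^{N/2}\sqrt{D_k}.$$

The one-step map under compliance is $H$-Lipschitz, and the deviation at step $k$ adds a vector of norm at most $L\rho_k|e_k|$. Therefore

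$$\mathbb E|\rho_{N-1}-\operatorname{out}(\hat u_0,\hat v_0)|
\le L^2\sum_{k=1}^{N-2}H^{N-2-k}\,\mathbb E[\rho_k|e_k|]
\le K\sum_{k=1}^{N-2}\sqrt{D_k}.$$

Since $\mathbb E[\hat v_{N-1}\mid\mathcal F_{N-1}]\le1$, it follows that

$$\mathbb E\ell\le\lambda\,\mathbb E\operatorname{out}+\sum_{k=1}^{N-2}\Big(\lambda K\sqrt{D_k}-\frac{D_k}{2N}\Big)
\le\lambda\,\mathbb E\operatorname{out}+(NK\lambda)^2 .$$

By (5) and the choice of $\lambda$,

$$\frac{\mathbb E\ell}{\lambda\kappa}\le\mathbb EF(\hat u_0,\hat v_0)+4\epsilon .$$

If Player 2 complies, use $e_k=1-\sigma_k\hat u_k$ instead. Now $\mathbb E\ell=\sum_kD_k/(2N)+\lambda\mathbb E\rho_{N-1}$, and the same estimates give $\mathbb E\ell/(\lambda\kappa)\ge\mathbb EF-4\epsilon$.

Let $\alpha_\mu$ draw $i\sim\mu$, play $\hat u_0=a_i$, and then comply. Define $\beta_\nu$ likewise. Both are admissible Markov strategies. Inequalities (2) and (6), with the independence of the first moves, give Definition 2 with error $6\epsilon$. ∎

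## Appendix D: Proof of Theorem 2

In $\mathbb C^6$, let $E_+$ be the subspace of the first three coordinates, with standard real basis $e_0,\dots,e_5$. Let $E_-$ be the subspace of the fifth coordinate, and let $f\in E_-$ be its unit vector $1$. A *shift* is a map

$$S_b(\xi)=\xi+|\xi|b,\qquad b\in E_+\cup E_-,\quad|b|\le1 .$$

Shifts are positively homogeneous and 2-Lipschitz.

**Lemma 4 (Computing with shifts).** One can compute in polynomial time rational $\tau,c,\kappa\in(0,1]$ and a composition $\Psi$ of shifts with rational vectors such that $|\Psi(\xi)|$ satisfies (5) in place of $\operatorname{out}$. Here

$$\xi=(1+cw_-)f+\tau e_0+\tau w_+e_1,\qquad w_\pm=(y'\pm y)/2. \tag{8}$$

*Proof.* We use the following fact, which is proved by induction on $l$. Suppose $l$ maps are 2-Lipschitz and vanish at zero, and each is changed by at most $\delta|z|$ at every $z$, where $\delta\le1$. Then their composition changes by at most

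$$3^l\delta|z|. \tag{9}$$

*Step 1: Projections.* For a unit vector $e\in E_+\cup E_-$, let $P_e$ be the orthogonal projection onto $e^\perp$. We claim that

$$|S_{-e}S_e^{m+2}z-P_ez|\le2^{-m}|z|. \tag{10}$$

Write $z=ae+z'$ with $z'\perp e$. Each $S_e$ replaces $a$ by $a+\sqrt{a^2+|z'|^2}$. After one step $a\ge0$, after two steps $a\ge|z'|$, and each further step at least doubles $a$. The final $S_{-e}$ leaves $a-\sqrt{a^2+|z'|^2}$ with $a\ge2^m|z'|$. Its absolute value is at most $2^{-m}|z'|$, which proves (10).

*Step 2: Instructions.* For now allow exact projections, and place the registers in $\mathbb R^5=\operatorname{span}(e_0,\dots,e_4)$. For a unit vector $w\in\mathbb R^5$ and $t\in[0,1]$, put $e=\sqrt t\,w+\sqrt{1-t}\,e_5$. On $\mathbb R^5$,

$$P_{e_5}P_e=I-tww^\top .$$

Hence every positive semidefinite contraction of $\mathbb R^5$ is a product of ten projections. This gives instructions (a), up to a rational factor in $(0,1]$.

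For (b), let $D=\operatorname{diag}(1,\dots,5)$. The triangular matrix $D(I\pm e_ie_j^\top)$ equals $YDY^{-1}$ for some real $Y$. Thus

$$I\pm e_ie_j^\top=D^{-1}(YDY^\top)(YY^\top)^{-1}$$

is a product of three fixed positive definite matrices. Rescaling them to contractions gives (b), again up to a rational factor in $(0,1]$.

For (c), multiply all coordinates other than $z_i$ by $\tau$, apply $S_{\pm e_i}$, and multiply coordinate $i$ by $\tau/2$. After division by $\tau$, the other coordinates are unchanged, and coordinate $i$ is within $\tau|z|$ of $(z_i\pm|z_i|)/2$.

*Step 3: Loading the inputs.* The map $P_fS_{\tau e_2}$ sends (8) to $\tau(1,w_+,|\xi|,0,0)$, where

$$\big||\xi|-|1+cw_-|\big|\le\tau(1+|w_+|).$$

Take $c$ to be a power of two. Put the following operations before the program of Lemma 1:

$$z_2\leftarrow(z_2-z_0)/c,\qquad z_1\leftarrow z_1-z_2,\qquad z_2\leftarrow2z_2+z_1 .$$

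On $(1,w_+,|1+cw_-|,0,0)$, the extended program outputs $F(y-d,y'+d)$, where

$$0\le d=2(-1-cw_-)^+/c\le cw_-^2/2.$$

*Step 4: Parameters.* We make four successive choices, each causing an error at most $\frac\epsilon4(1+y^2+y'^2)$ in (5).

1. Choose $c$. The function $F$ is $2^l$-Lipschitz, where the program length $l$ does not depend on $c$.
2. Choose $\tau$, applying (9) to the extended program. Let $\kappa$ be the product of all scale factors in Steps 2 and 3. By homogeneity, they multiply the final output.
3. Replace each projection by the shifts in (10), choosing $m$ by (9).
4. Round the shift vectors toward zero to rational vectors, again using (9).

Each choice requires only polynomially many bits and shifts. ∎

**Lemma 5 (Selecting phases).** Given $y\in\mathbb Q^6$ and $m\ge1$, one can compute a rational $\delta\ge2^m$ such that $|e^{\mathrm i\omega_j\delta}-e^{2\pi\mathrm iy_j}|\le2^{-m}$ for all $j$. The time is polynomial in $m$ and the length of $y$.

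*Proof.* Let $a=2^{1/6}$, $C(z_1,\dots,z_6)=(z_2,\dots,z_6,2z_1)$, and $M=C-I$. The characteristic polynomial of $C$ is $X^6-2$. So $M$ is an integer matrix with determinant $-1$, and its eigenvalues are $ar-1$ with $r^6=1$.

The eigenvalue $a-1\in(0,1)$ has right eigenvector $\omega$ and the positive left eigenvector $(1/\omega_j)_j$. For $r\ne1$ we have $|ar-1|^2\ge a^2-a+1>1$.

Choose $z\in[1,2)^6$ congruent to $M^hy$ modulo $\mathbb Z^6$. Then $M^{-h}z$ is congruent to $y$, and

$$M^{-h}z=t\omega+O(b^h),\qquad t\ge c_0(a-1)^{-h},$$

with absolute constants $b<1$ and $c_0>0$. Take $h$ to be a sufficiently large multiple of $m$. Since $\omega_1=1$, the first coordinate of $M^{-h}z$ approximates $t$. A rational approximation of $2\pi t$ is the required $\delta$. ∎

We now prove the theorem. It suffices to obtain error $6\epsilon$ with $\Lambda\ge1/\epsilon$, since we can then replace $\epsilon$ by $\epsilon/8$.

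*Step 1: Target phases.* Insert identity shifts so that $\Psi=S_{b_{N-2}}\cdots S_{b_1}$, with $b_1=0$, $b_k\in E_+$ for odd $k$, and $b_k\in E_-$ for even $k$. Put $\chi_0=f+\tau e_0$ and $L=3$, and define $K,\lambda$ as in Lemma 2.

Choose $\theta_0,\dots,\theta_N\in\mathbb C^6$, with all coordinates of modulus one, whose increments $\Delta_k=\theta_{k+1}-\theta_k$ satisfy the following conditions.

- $\Delta_0=(\tau e_1+cf)/|\chi_0|$.
- For odd $k\le N-2$, the $E_+$ component of $\Delta_k$ is $b_k$, $\Delta_{k,4}=0$, and $\operatorname{Re}\Delta_{k,6}=1/N$.
- For even $k$ with $2\le k\le N-2$, the $E_-$ component of $\Delta_k$ is $b_k$, $\Delta_{k,6}=0$, and $\operatorname{Re}\Delta_{k,4}=1/N$.
- $\operatorname{Re}\Delta_{N-1,4}=\operatorname{Re}\Delta_{N-1,6}=\lambda$, and $\theta_{N,4}=\theta_{N,6}=1$.

Such phases exist. Every complex number of modulus at most 2 is a difference of two unit complex numbers. In each of coordinates 1, 2, 3 and 5, the prescribed increments occur at nonadjacent steps, apart from the zero increment at step 1. In coordinates 4 and 6, work backward from 1 along the upper half circle. The real part decreases by at most $1+\lambda\le2$. All phases can be computed to any precision in polynomial time.

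*Step 2: The model process.* Split $\Delta_k=\Delta_k^++\Delta_k^-$ into its first four and last two coordinates. In (3), take $Z=I$, $\rho=|\cdot|$, $\sigma_k=(-1)^{k+1}$, and

$$p_k=\tfrac12(\Delta_k^+-\Delta_k^-),\qquad q_k=\tfrac12\Delta_k .$$

These vectors have norm at most $\sqrt6<L$, and

$$\hat u_kp_k+\hat v_kq_k=\tfrac12(\hat v_k+\hat u_k)\Delta_k^++\tfrac12(\hat v_k-\hat u_k)\Delta_k^- .$$

Thus $\chi_1$ is the vector (8) with $(y,y')=(\hat u_0,\hat v_0)$. Under compliance, step $k$ applies $S_{b_k}$ for $1\le k\le N-2$. So (5) holds by Lemma 4. For arbitrary moves, $\operatorname{Re}(\chi_{N,4}+\chi_{N,6})$ is exactly the score (4).

*Step 3: Pattern and initial state.* Put $\eta=\lambda\kappa\epsilon/(3K)$, and let $\theta(t)$ have coordinates $\theta_{0,j}e^{-\mathrm i\omega_jt}$. By Lemma 5, choose rational $t_1<\dots<t_{N-1}$ with $|\theta(t_k)-\theta_k|\le\eta$.

Let $s(0)=(0,0,s_*)$ with $s_*=\eta/(1+t_{N-1}^2)$. Then $|s(t)|=s_*(1+t^2/2)\le\eta$ for $t\le t_{N-1}$.

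Use Lemma 5 once more to choose $T=t_N$ with $|\theta(T)-\theta_N|\le\eta$, so large that

$$200K^2(T+1)\le\epsilon\Lambda,\qquad\text{where }\Lambda=\lambda\kappa s_1(T)=\lambda\kappa s_*T^2/2. \tag{11}$$

In particular $\Lambda\ge1/\epsilon$. Let $\chi'(t)$ be the coordinatewise product of $\theta(t)$ and $\zeta(t)$, and choose rational $\zeta(0)$ with $|\chi'(0)-\chi_0|\le\eta$. All these numbers have polynomial length. The state never vanishes, because $s_3=s_*>0$.

*Step 4: Comparison of costs.* By the dynamics, coordinate $j$ of $\dot\chi'$ is coordinate $j$ of $\dot\theta$ times $(v\pm u)/2$, with the plus sign for $j\le4$. Integrating over each interval shows that $\chi'(t_k)$ satisfies the hypotheses of Lemma 2(i), with $r_k=|x(t_k)|$. Since $\theta_{N,4}=\theta_{N,6}=1$,

$$\mathbb E\big|\operatorname{Re}(\zeta_4(T)+\zeta_6(T))-\ell\big|\le2\sqrt2K\eta\le\lambda\kappa\epsilon. \tag{12}$$

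For $k<N$ we have $\|x(t_k)\|_2\le2K$. On interval $k$,

$$|\zeta(t)|\le|\zeta(t_k)|+3(|u_k|+|v_k|),$$

so $\|\zeta(t)\|_2\le14K$. Consequently,

$$\Big|\mathbb E\Big\{\int_0^T(|\zeta|^2+u^2-v^2)dt+|\zeta(T)|^2\Big\}\Big|\le200K^2(T+1). \tag{13}$$

Put $J_0=\int_0^T|s|^2dt+|s(T)|^2$, which is rational and independent of the strategies. Estimates (11)–(13) give (6), and Lemma 2(ii) completes the proof. ∎

## Appendix E: Proof of Theorem 3

As in Appendix D, it suffices to obtain error $6\epsilon$ with $\Lambda\ge1/\epsilon$.

*Step 1: One filter.* Introduce a gate for each instruction (c) in the program of Lemma 1, and one final gate for its output. With $g_0=(1+y)/2$, the computation takes the form

$$g_i=\Big(\beta_i+\beta'_i(y'-y)+\sum_{j<i}w_{ij}g_j\Big)^+,\qquad1\le i\le l .$$

The coefficients are dyadic and have polynomial length. The argument of the last gate is $F(y,y')$.

Put $k_i=2li^2+i$ for $0\le i\le l$, and $N=k_l+1$. The differences $k_i-k_j$ with $i>j$ are distinct: the remainder modulo $2l$ determines $i-j$, and then the quotient determines $i+j$.

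Set $h_{k_i-k_j}=w_{ij}$ and $h'_{k_i}=\beta'_i$, with all other $h_k,h'_k$ zero. Set $c_0=1$, $c_{k_i}=\beta_i$ for $i\ge1$, and $c_k=-\Gamma$ at the remaining times. Define

$$\varphi_k=c_k+\sum_{j<k}\Big[h_{k-j}\frac{u_j+\varphi_j}2+h'_{k-j}(v_j-u_j)\Big]. \tag{14}$$

Suppose $(u_0,v_0)=(y,y')$ and $u_j=v_j=|\varphi_j|$ for $j\ge1$. Then $(u_j+\varphi_j)/2$ equals $g_0$ for $j=0$ and $\varphi_j^+$ afterward.

Let $Y=1+|y|+|y'|$. Since $\varphi_j^+\le c_j^++|\varphi_j-c_j|$, induction gives a bound $C=2^{\operatorname{poly}}$, independent of $\Gamma>0$, such that

$$|\varphi_k-c_k|\le CY,\qquad|\varphi_{N-1}|+1\le CY.$$

If $CY\le\Gamma$, then $\varphi_k^+=0$ at all times other than the $k_i$. Hence $\varphi_{k_i}^+=g_i$ for $i\ge1$, and $\varphi_{N-1}=F$. If $CY>\Gamma$, then $\big||\varphi_{N-1}|-F\big|\le C^2Y^2/\Gamma$. Taking $\Gamma=3C^2/\epsilon$ gives (5) for $|\varphi_{N-1}|$, with $\kappa=1$.

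*Step 2: A shift register.* Solving the convolution equation (14) gives

$$\varphi_k=\tilde c_k+\sum_{j<k}(d_{k-j}u_j+d'_{k-j}v_j),$$

with rational coefficients of polynomial length.

Work in $\mathbb R[X]/(X-1)^{3N+1}$ with orthonormal basis $1,X,\dots,X^{3N}$. Let $Z$ be multiplication by $X$. The recursion $\chi_0=X^{2N}$, $\chi_{k+1}=Z\chi_k+u_k+v_kX^N$ gives

$$\chi_k=X^{2N+k}+\sum_{j<k}\big(u_jX^{k-1-j}+v_jX^{N+k-1-j}\big),\qquad k\le N.$$

The three ranges of exponents are disjoint. Hence one rational linear form $\varphi$ satisfies $\varphi(\chi_k)=\varphi_k$ for all $k<N$, and we may also require $\varphi(X^{3N})=1$.

Use (3) with $\rho=|\varphi|$, $p_k=1$, $q_k=X^N$ and $\sigma_k=1$. Step 1 gives (5), and $L,K\le2^{\operatorname{poly}}$. The score is a linear form $\ell(\chi_N)$ of norm at most 2.

*Step 3: Continuous time.* Since $Z-I$ is nilpotent, $A'=\log Z$ is rational and nilpotent. The matrix $W=\int_0^1e^{A't}dt$ is rational, invertible, and commutes with $A'$. Put $B'_1=W^{-1}1$ and $B'_2=W^{-1}X^N$. Sampling $\dot\chi'=A'\chi'+B'_1u+B'_2v$ at the integers gives the linear recursion of Step 2.

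The pair $(A',B'_1)$ is controllable, because $Z$ is a polynomial in $A'$ and the vectors $Z^jB'_1=W^{-1}X^j$ span the space.

Put $\eta=\lambda\epsilon/(2K)$ and change coordinates to $x=S\chi'$. Here $S$ multiplies the first $3N$ coordinates by $\eta$ and replaces the last by $\varphi(\chi')$. It is invertible, and

$$\big||x|-\rho(\chi')\big|\le\eta|\chi'|.$$

The sampled state never vanishes. Lemma 2(i) applies and gives $\mathbb E|\ell(\chi'_N)-\ell(\chi_N)|\le\lambda\epsilon$.

Let $\operatorname{top}(\chi')$ be the coefficient of $X^{3N}$, which equals 1 at time $N$. Take $Q=I$, $R_1=R_2=1$, and the positive definite terminal cost

$$|x|^2+\big(\Lambda'\operatorname{top}(\chi')+\tfrac12\ell(\chi')\big)^2 .$$

Then $J=\Lambda'^2+\Lambda'\,\mathbb E\ell(\chi'_N)+\mathcal R$. The remainder $\mathcal R$ is the expectation of the running cost plus $|x(N)|^2+\ell(\chi'_N)^2/4$. By Lemma 2(i) and the finite series for $e^{A't}$, it is bounded by a computable $C'=2^{\operatorname{poly}}$, independently of $\Lambda'$ and of the strategies.

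Choose $\Lambda'$ so that $\Lambda=\lambda\Lambda'\ge(C'+1)/\epsilon$, and put $J_0=\Lambda'^2$. Then (6) holds, and Lemma 2(ii) completes the proof. ∎

## Appendix F: Proof of Lemma 3

We use the following theorem of Feige and Kilian [13]; see also [15, Section 1.3]. Every language in EXPTIME has a randomized polynomial-time referee who exchanges private messages with two competing provers, each of whom may randomize. On a word in the language, the yes-prover can ensure acceptance with probability at least $2/3$. On any other word, the no-prover can hold this probability to at most $1/3$.

*Step 1: Fair laws.* Pad the protocol so that each prover's conversation has $l$ bits, with a fixed set $I$ of positions written by the referee. For conversations $a,b$ and coins $r$, put $\operatorname{acc}(a,b,r)=1$ if the referee, given the recorded answers, asks exactly the recorded questions and accepts. Otherwise put $\operatorname{acc}=0$.

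Call a law on $\{0,1\}^l$ *fair* if every bit in $I$ is uniform given the preceding bits. Fair laws are exactly those obtained by running a prover strategy against uniformly random questions. For independent fair $a,b$ and uniform $r$, the expectation of $\operatorname{acc}$ is $4^{-|I|}$ times the acceptance probability of the corresponding strategies.

*Step 2: Testing fairness.* For a prefix $w$ whose next position is in $I$, let $\psi_w(a)$ be $1$ if $a$ begins with $w1$, $-1$ if it begins with $w0$, and $0$ otherwise. A *test* is $0$ or one of the functions $\pm\psi_w$. Tests have mean zero under fair laws.

Given any law $\mu$, keep its conditional answer probabilities and make its question bits uniform. Couple the two laws bit by bit. The first disagreement follows $w$ with probability at most $\frac12|\mathbb E_\mu\psi_w|$. Thus $\mu$ is within total variation distance $2^l\max_\psi\mathbb E_\mu\psi$ of a fair law.

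*Step 3: The matrix game.* A row is a triple $(a,r,\psi)$ consisting of a no-prover conversation, a coin string, and a test. A column is a triple $(b,r',\psi')$ for the yes-prover. Unused codes denote the zero test. Define

$$H=\operatorname{acc}(a,b,r\oplus r')+2^l\psi'(a)-2^l\psi(b).$$

Suppose the word is in the language, and fix any mixed row strategy. Let the column player independently draw $b$ from the fair law of a successful yes-prover and $r'$ uniformly. Let $\psi'$ maximize $\mathbb E\psi'(a)$.

Then $r\oplus r'$ is uniform and independent of $(a,b)$, and the last term of $H$ has mean zero. By Step 2, the middle term covers any loss caused by the law of $a$ not being fair. Hence $\operatorname{val}H\ge\frac23\,4^{-|I|}$. Symmetrically, $\operatorname{val}H\le\frac13\,4^{-|I|}$ for a word outside the language.

The entries of $G=\frac12+2^{-l-3}H$ lie in $[0,1)$ and are computable in polynomial time, so $G$ is a circuit game. The lemma holds with $\vartheta=\frac12+2^{-l-4}4^{-|I|}$ and $g=2^{-l-6}4^{-|I|}$. ∎
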